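# Sharp frequency-weighted $H_\infty$ bounds for dual quaternion kinematic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual quaternion $H_\infty$ controller of Figueredo, Adorno and Ishihara guarantees one attenuation level for disturbances of every frequency, although its linearization rolls off at 20 dB per decade. We determine how much of that roll-off survives for disturbances of arbitrary amplitude, assuming zero initial error and exact realization of the commanded twist. For the continuous control law with orientation gain $\kappa$, the orientation error energy is at most the disturbance energy weighted by
$$W_\star(\omega)=\frac{\kappa+4|\omega|}{\kappa(\kappa+2|\omega|)^2}.$$
This is the pointwise least continuous weight that keeps the original guarantee at zero frequency. We also find the exact worst-case gain above each frequency, which rolls off at 10 dB per decade. No causal feedback with the same bound on angular speed improves its high-frequency asymptote, even by a constant factor. In contrast, the translation bound of this controller cannot be improved at any frequency uniformly over rotational disturbances, and the memoryless switch used against unwinding removes the orientation roll-off.

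## 1. Introduction

Disturbances on a manipulator range from slow drifts to fast vibrations. Linear $H_\infty$ design tells them apart with frequency weights. Global $H_\infty$ results for rigid-body motion usually bound an unweighted $L_2$ gain instead, as in attitude control (Kang, 1995; Dalsmo and Egeland, 1997; Aslam and Haydar, 2021) and attitude estimation (Berkane and Tayebi, 2016). Figueredo et al. (2021) obtained closed-form bounds of this kind for both the orientation and the translation of an end-effector, using unit dual quaternions. Their closed loop linearizes to a first-order low-pass filter, so their bounds appear very conservative at high frequencies.

The obstacle to improving them is that rotations do not commute. A zero-mean angular velocity of amplitude $a$ and high frequency $\omega$ can produce a steady drift of about $a^2/(2\omega)$. This is the coning effect of inertial navigation (Goodman and Robinson, 1958; Bortz, 1971), which also underlies the theory of highly oscillatory inputs (Kurzweil and Jarník, 1987; Sussmann and Liu, 1991). It suggests a roll-off of half order, but gives no inequality valid for all disturbances.

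Frequency-domain tools for nonlinear systems include frequency response functions (Pavlov et al., 2007; Moreschini and Scandella, 2026) and Bode diagrams bounded through scaled relative graphs or integral quadratic constraints (Krebbekx et al., 2025, 2026). To our knowledge, neither these tools nor the rigid-body literature have provided a global bound with a decaying weight for the quaternion loop, or the best such weight.

### 1.1. Statement of contributions

We study the task-space error kinematics with zero initial error, exact realization of the commanded twist, and disturbances of unrestricted amplitude. The contributions are:

1. A strict strengthening of the orientation bound of Figueredo et al. (2021) for their continuous control law, with the least weight that preserves their guarantee at zero frequency (Theorem 1);
2. The exact worst-case orientation gain of that law above each frequency $\Omega$ (Theorem 2);
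3. The lower bound $(1-o(1))(2U\Omega)^{-1/2}$ on this gain, as $\Omega\to\infty$, for every causal feedback of angular speed at most $U$, which their law attains (Theorem 3);
4. Examples showing that there is no roll-off in their translation bound, or in the orientation gain once their memoryless anti-unwinding switch is added (Propositions 1 and 2).

## 2. Preliminaries

Let $\mathbb H$ be the quaternions, with imaginary units $\hat\imath,\hat\jmath,\hat k$, conjugation $q^*$ and norm $|q|$. The unit quaternions form $\mathbb S^3$, and the pure quaternions $\mathbb H_p$ are identified with $\mathbb R^3$. We use
$$ab=-\langle a,b\rangle+a\times b\quad(a,b\in\mathbb H_p),\qquad \operatorname{Re}(q_1q_2)=\operatorname{Re}(q_2q_1)\quad(q_1,q_2\in\mathbb H).$$

We write $L_2$ for $L_2([0,\infty),\mathbb H_p)$, with norm $\|\cdot\|_2$. Its elements are extended by zero to negative times. The Fourier transform $\hat v(\omega)=\int v(t)e^{-\mathrm i\omega t}dt\in\mathbb C^3$ is taken componentwise.

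### 2.1. Closed-Loop Error Kinematics

The pose error is the unit dual quaternion $\underline x=r+\frac12\varepsilon pr$, where $\varepsilon^2=0$, $p\in\mathbb H_p$, and $r=\eta+\mu\in\mathbb S^3$ has real part $\eta$ and imaginary part $\mu$. After feedforward compensation of the reference,
$$\dot{\underline x}=\tfrac12\big(u+v+\varepsilon(u'+v')\big)\underline x,$$
where $u+\varepsilon u'$ is the feedback twist and $v+\varepsilon v'$ is the disturbance. With zero initial error, this reads
$$\dot r=\tfrac12wr,\qquad \dot p=w\times p+u'+v',\qquad w\triangleq u+v,\qquad r(0)=1,\quad p(0)=0.\tag{1}$$
Solutions are absolutely continuous and satisfy (1) almost everywhere.

When the manipulator Jacobian has full row rank, the controller in Theorem 1 of Figueredo et al. (2021) produces
$$u=-\kappa\mu,\qquad u'=-\kappa_Tp,\qquad \kappa,\kappa_T>0.\tag{2}$$
Their orientation and translation outputs are $-\mu$ and $p$. Their disturbance is a sum $v=v_w+v_c$ of twist and pose uncertainties, with prescribed levels $\gamma_1,\gamma_2$ and $\kappa^2=\gamma_1^{-2}+\gamma_2^{-2}$, and likewise for translation. In terms of the total disturbance, their guarantee is
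$$\|\mu\|_2\le\kappa^{-1}\|v\|_2,\qquad \|p\|_2\le\kappa_T^{-1}\|v'\|_2.\tag{3}$$
The first inequality follows from Cauchy–Schwarz and the identity
$$\int_0^T\langle w,\mu\rangle\,dt=2\big(1-\eta(T)\big)\ge0.\tag{4}$$

## 3. Frequency-Dependent Disturbance Attenuation

### 3.1. Performance Definitions

A *weight* is a bounded, continuous, even function $W:\mathbb R\to[0,\infty)$. It defines the energy
$$E_W(v)\triangleq\frac1{2\pi}\int_{\mathbb R}W(\omega)|\hat v(\omega)|^2d\omega.$$

**Definition 1.** A weight $W$ is *admissible* for a controller if $\int_0^T|\mu|^2dt\le E_W(v)$ for every $v\in L_2$, every $T>0$, and every closed-loop solution on $[0,T]$.

Thus (3) says that the constant weight $\kappa^{-2}$ is admissible for (2).

We also need an analogue of the Bode magnitude. Following the time-domain view of frequency ranges in Iwasaki et al. (2005), we compare a disturbance with its integral. For $\Omega>0$, let
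$$\vartheta(t)\triangleq\int_0^tv,\qquad \|v\|_\Omega\triangleq\max\{\|v\|_2,\ \Omega\|\vartheta\|_2\}.$$
If $\vartheta\in L_2$, then $\hat v=\mathrm i\omega\hat\vartheta$. Hence $\|v\|_\Omega=\|v\|_2$ when the spectrum of $v$ lies above $\Omega$ in an averaged sense.

**Definition 2.** The *gain above frequency* $\Omega$, denoted $\gamma(\Omega)$, is the least $\gamma\in[0,\infty]$ such that $\int_0^T|\mu|^2dt\le\gamma^2\|v\|_\Omega^2$ for every $v$ with $0<\|v\|_\Omega<\infty$, every $T>0$, and every closed-loop solution on $[0,T]$.

For the linearization $2\dot\mu=v-\kappa\mu$, the least admissible weight is $(\kappa^2+4\omega^2)^{-1}$ and $\gamma(\Omega)=(\kappa^2+4\Omega^2)^{-1/2}$. Both definitions therefore reduce to the usual Bode magnitude.

### 3.2. Periodic Disturbances and Coning

Our examples prescribe the error trajectory and recover the disturbance from $v=2\dot rr^*-u$.

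Let $e_\omega(t)=\hat\imath\cos\omega t+\hat\jmath\sin\omega t$. For $\omega\ne0$, $a_0\in\mathbb H_p$ and $a\in\mathbb R$,
$$\lim_{T\to\infty}T^{-1}E_W\big((a_0+ae_\omega)1_{[0,T]}\big)=W(0)|a_0|^2+W(\omega)a^2,\tag{5}$$
because $|\widehat{1_{[0,T]}}|^2/(2\pi T)$ is the Fejér kernel, an approximate identity. A bounded change of the signal on a fixed bounded interval does not affect the limit.

For $\omega>0$ and $\beta\in[0,\pi/2]$, consider the coning motion
$$\bar r(t)=\hat k\cos\beta+e_{-\omega}(t)\sin\beta.\tag{6}$$
It is a pure unit quaternion, so $|\mu|=1$ along it. Moreover, $2\dot{\bar r}\bar r^*=2\bar r\times\dot{\bar r}=-2\omega(\hat k-\bar r\cos\beta)$. Under (2), this motion is therefore sustained by
$$\bar v=(\kappa\cos\beta-2\omega\sin^2\beta)\,\hat k+\sin\beta\,(\kappa+2\omega\cos\beta)\,e_{-\omega},\qquad |\bar v|^2=\kappa^2+4\omega^2\sin^2\beta.\tag{7}$$

**Lemma 1.** *Let $u=f(r)$, where $f$ is bounded and Borel, and $f(n)=-\kappa n$ for all $n\in\mathbb H_p\cap\mathbb S^3$. Let $\bar r$ be a smooth curve in $\mathbb S^3$ of period $2\pi/\Omega$ such that $\bar v=2\dot{\bar r}\bar r^*-f(\bar r)$ is nonzero and has zero mean. Then*
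$$\gamma(\Omega)^2\ge\frac{\operatorname{mean}|\operatorname{Im}\bar r|^2}{\operatorname{mean}|\bar v|^2}.$$

*Proof.* Let $\bar\vartheta$ be the zero-mean primitive of $\bar v$. By Wirtinger's inequality, $\Omega^2\operatorname{mean}|\bar\vartheta|^2\le\operatorname{mean}|\bar v|^2$.

Move $r$ along a piecewise smooth path from $1$ to $\bar r(0)$ through the six points $\pm\hat\imath,\pm\hat\jmath,\pm\hat k$. Pausing for a time $t$ at such a point $n$ adds $\kappa tn$ to $\vartheta$. We can thus choose the pauses so that $\vartheta=\bar\vartheta(0)$ at the end of the path.

Next, follow $\bar r$ for $j$ periods, and let $T$ be the final time. Then apply $v=-\bar\vartheta(0)$ for one time unit and $v=0$ afterwards, so that $\vartheta$ returns to zero. The initial and final phases contribute amounts independent of $j$ to $\|v\|_2^2$ and $\|\vartheta\|_2^2$. Letting $j\to\infty$ proves the claim. ∎

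## 4. Sharp $H_\infty$ Attenuation Bounds

**Theorem 1 (Least weight).** *For the closed loop (1), (2), the weight*
$$W_\star(\omega)=\frac{\kappa+4|\omega|}{\kappa(\kappa+2|\omega|)^2}\tag{8}$$
*is admissible. Every admissible weight satisfies $W(0)\ge\kappa^{-2}$. A weight with $W(0)=\kappa^{-2}$ is admissible if and only if $W(\omega)\ge W_\star(\omega)$ for all $\omega$.*

Since $|\hat v_w+\hat v_c|^2\le\kappa^2(\gamma_1^2|\hat v_w|^2+\gamma_2^2|\hat v_c|^2)$, Theorem 1 gives, with the original gains,
$$\|\mu\|_2^2\le\frac1{2\pi}\int_{\mathbb R}\left[1-\Big(\frac{2|\omega|}{\kappa+2|\omega|}\Big)^2\right]\big(\gamma_1^2|\hat v_w|^2+\gamma_2^2|\hat v_c|^2\big)\,d\omega.$$
The inequality of Figueredo et al. (2021) has $1$ in place of the bracket. The bracket is smaller at every nonzero frequency and decays like $\kappa/|\omega|$. In particular, the orientation error is controlled by the Sobolev $H^{-1/2}$ norm of the disturbance, with no smallness assumption.

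The proof writes $E_{W_\star}(v)$ as an energy on a half-plane with an auxiliary coordinate $y$, using the extension technique of Caffarelli and Silvestre (2007) and Kwaśnicki and Mucha (2018). We then replace the storage function $2-2\operatorname{Re}r$ in (4) by $2-2\operatorname{Re}(rG)$, where $G$ is a damped parallel transport in $y$. Differentiating a parallel transport across its paths is the classical argument behind the non-abelian Stokes theorem. Here the real part of $G$ is damped twice as fast as its imaginary part, which yields the following inequality, proved in Appendix A. Subscripts $t$ and $y$ denote derivatives.

**Lemma 2.** *Let $L>1$, let $c:[1,L]\to\mathbb H_p$ be continuous, and let $r=\eta+\mu\in\mathbb S^3$. Let $G,Y:[1,L]\to\mathbb H$ solve the linear equations*
$$\begin{aligned}G_y&=\tfrac2y\,(G+\operatorname{Re}G-2)-\tfrac12Gc,& G(L)&=1,\\ Y_y&=-\tfrac2y\operatorname{Re}Y+\tfrac12cY,& Y(1)&=r,\end{aligned}\tag{9}$$
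*and put $\Psi=\operatorname{Im}(YG)$. Then $|G|\le1$, $|Y|\le1$, and*
$$4|\Psi(1)-\mu|^2+4\big(1-\operatorname{Re}G(1)\big)^2+\int_1^L|\Psi_y|^2\frac{dy}{y^2}\le\int_1^L|c|^2\frac{dy}{y^2}.\tag{10}$$

*Proof of Theorem 1.* Replacing $r(t),v(t),\kappa$ by $r(at),av(at),a\kappa$ divides both $\|\mu\|_2^2$ and $E_{W_\star}(v)$ by $a$. To prove admissibility, we may thus take $\kappa=4$.

We may also take $v$ smooth with compact support in $(0,\infty)$. Indeed, $E_{W_\star}$ is continuous on $L_2$, and by Gronwall's inequality $L_2$ convergence of disturbances implies uniform convergence of $r$ on bounded intervals. Set $r=1$ for $t<0$.

**(Extension of the disturbance)** Define a smooth map $\psi:\mathbb R\times[1,\infty)\to\mathbb H_p$ by
$$\hat\psi(\omega,y)=\frac{(1+|\omega|y)e^{-|\omega|(y-1)}}{(2+|\omega|)^2}\,\hat v(\omega),\qquad\text{so that}\qquad \hat\psi_y=-\frac{\omega^2y\,e^{-|\omega|(y-1)}}{(2+|\omega|)^2}\,\hat v.$$
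The last multiplier has modulus at most one, so $|\psi_y|\le C$ for a constant $C$ depending only on $v$. Direct substitution gives
$$(y^{-2}\psi_y)_y=-y^{-2}\psi_{tt},\qquad 4\psi(t,1)-\psi_y(t,1)=v(t).\tag{11}$$
Let
$$\mathcal E(t)\triangleq4|\psi(t,1)|^2+\int_1^\infty\big(|\psi_t|^2+|\psi_y|^2\big)\frac{dy}{y^2}.$$
By Plancherel's theorem, (11), and an integration by parts in $y$ at each frequency,
$$\int_{\mathbb R}\mathcal E\,dt=\int_{\mathbb R}\langle\psi(t,1),v(t)\rangle\,dt=\frac1{2\pi}\int_{\mathbb R}\frac{1+|\omega|}{(2+|\omega|)^2}|\hat v|^2d\omega=4E_{W_\star}(v).\tag{12}$$

**(Storage function)** Fix $L>1$. For each $t$, solve (9) with $c=\psi_t(t,\cdot)$ and $r=r(t)$. The solutions depend smoothly on $(t,y)$. Define
$$V(t)\triangleq2-2\operatorname{Re}\big(r(t)G(t,1)\big),$$
which is nonnegative because $|G|\le1$. By (1),
$$\dot V=\big[\langle\Psi,v-4\mu\rangle-2\operatorname{Re}(YG_t)\big]_{y=1}.\tag{13}$$
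Differentiating the first equation of (9) in $t$ gives
$$G_{ty}=\tfrac2y(G_t+\operatorname{Re}G_t)-\tfrac12G_tc-\tfrac12G\psi_{tt},\qquad G_t(t,L)=0.$$
When we differentiate $y^{-2}\operatorname{Re}(YG_t)$ in $y$ and use the equation for $Y$, all terms containing $G_t$ cancel. What remains is
$$\partial_y\big(2y^{-2}\operatorname{Re}(YG_t)\big)=y^{-2}\langle\Psi,\psi_{tt}\rangle=-\langle\Psi,(y^{-2}\psi_y)_y\rangle.$$
Integrating by parts over $[1,L]$ and using $|\Psi|\le1$, we obtain
$$-2\operatorname{Re}(YG_t)\big|_{y=1}\le\langle\Psi,\psi_y\rangle\big|_{y=1}+\int_1^L\langle\Psi_y,\psi_y\rangle\frac{dy}{y^2}+\frac C{L^2}.$$
Together with (13) and the boundary condition in (11), this yields
$$\dot V\le4\langle\Psi,\psi-\mu\rangle\big|_{y=1}+\int_1^L\langle\Psi_y,\psi_y\rangle\frac{dy}{y^2}+\frac C{L^2}.\tag{14}$$

**(Disturbance attenuation)** We have
$$2\langle\Psi,\psi-\mu\rangle=|\psi|^2-|\mu|^2+|\Psi-\mu|^2-|\Psi-\psi|^2,\qquad 2\langle\Psi_y,\psi_y\rangle\le|\Psi_y|^2+|\psi_y|^2.$$
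Inserting these in (14) and applying (10) gives
$$2\dot V+4|\mu|^2\le\mathcal E(t)+2CL^{-2}.$$
For $t_0<0$ we have $r(t_0)=1$, so (10) also gives $V(t_0)\le\mathcal E(t_0)^{1/2}$. Integrating over $[t_0,T]$ and using (12),
$$4\int_0^T|\mu|^2dt\le4E_{W_\star}(v)+2\mathcal E(t_0)^{1/2}+2C(T-t_0)L^{-2}.$$
First let $L\to\infty$. Since $\mathcal E$ is integrable, we can then let $t_0\to-\infty$ along a sequence on which $\mathcal E(t_0)\to0$. Hence $W_\star$ is admissible, and so is every larger weight.

**(Minimality)** Let $\kappa$ be arbitrary again, let $W$ be admissible, and fix $\omega>0$. Take a smooth trajectory that starts at $1$ and equals (6) for $t\ge1$, and cut off its disturbance at time $T$. Divide the inequality of Definition 1 by $T$ and let $T\to\infty$. By (5) and (7),
$$1\le W(0)(\kappa\cos\beta-2\omega\sin^2\beta)^2+W(\omega)\sin^2\beta\,(\kappa+2\omega\cos\beta)^2.$$
Taking $\beta=0$ gives $W(0)\ge\kappa^{-2}$. If $W(0)=\kappa^{-2}$, expansion at $\beta=0$ gives
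$$0\le\Big[W(\omega)(\kappa+2\omega)^2-1-\frac{4\omega}{\kappa}\Big]\beta^2+O(\beta^4).$$
Therefore $W(\omega)\ge W_\star(\omega)$. ∎

A weight must account for disturbances that mix low and high frequencies. When only high frequencies are present, the gain is smaller, and it also has a closed form.

**Theorem 2 (Exact gain curve).** *For the closed loop (1), (2) and every $\Omega>0$,*
$$\gamma(\Omega)^2=\frac{2}{\kappa\big(\kappa+\sqrt{\kappa^2+16\Omega^2}\big)}.\tag{15}$$

*Proof.* **(Upper bound)** Let $0<\|v\|_\Omega<\infty$. By (3), both $\mu$ and $w=v-\kappa\mu$ belong to $L_2$. By (4),
$$\kappa\|\mu\|_2^2\le\int_0^\infty\langle v,\mu\rangle\,dt,\qquad \|w\|_2^2+\kappa^2\|\mu\|_2^2\le\|v\|_2^2.$$
The function $\vartheta$ vanishes at zero and tends to zero at infinity, since $\vartheta,\dot\vartheta\in L_2$. Also, $|\dot\mu|\le|\dot r|=|w|/2$. Integration by parts gives
$$\kappa\|\mu\|_2^2\le-\int_0^\infty\langle\vartheta,\dot\mu\rangle\,dt\le\frac{\|v\|_\Omega\|w\|_2}{2\Omega}.$$
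Consequently, $g=\|\mu\|_2^2/\|v\|_\Omega^2$ satisfies $4\kappa^2\Omega^2g^2+\kappa^2g\le1$. The positive root of the corresponding equation is (15).

**(Lower bound)** In (6), take $\omega=\Omega$ and $\cos\beta=(\sqrt{\kappa^2+16\Omega^2}-\kappa)/(4\Omega)$. Then $\kappa\cos\beta=2\Omega\sin^2\beta$, so the disturbance (7) has zero mean and
$$|\bar v|^2=\kappa^2+2\kappa\Omega\cos\beta=\tfrac\kappa2\big(\kappa+\sqrt{\kappa^2+16\Omega^2}\big).$$
Since $|\operatorname{Im}\bar r|=1$, Lemma 1 completes the proof. ∎

## 5. Limits to Further Improvement

### 5.1. Arbitrary Speed-Limited Controllers

A *$U$-limited controller* is a map that assigns to each absolutely continuous error trajectory $r$ a measurable input $u$ with $|u|\le U$, such that $u|_{[0,t]}$ depends only on $r|_{[0,t]}$. It may be time-varying or discontinuous, and it may have unlimited memory. The orientation law in (2) is $\kappa$-limited.

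**Theorem 3 (Optimal roll-off).** *For every $U>0$,*
$$\lim_{\Omega\to\infty}\ \sqrt{2U\Omega}\ \inf\gamma(\Omega)=1,$$
*where the infimum is over all $U$-limited controllers, chosen separately for each $\Omega$. The law (2) with $\kappa=U$ attains this limit. Moreover, every weight admissible for a $U$-limited controller satisfies*
$$\limsup_{\omega\to\infty}\ \omega W(\omega)\ge\frac1{2U}.$$

*Proof.* By (15), the law (2) with $\kappa=U$ has $\gamma(\Omega)^2\le1/(2U\Omega)$. For the lower bound, we hold the error near a half-turn and use coning to cancel the accumulated control action.

**(Construction)** Fix $\epsilon\in(0,1)$ and put $U_1=U+2\epsilon$. Choose $\chi\in C^1[0,1]$ with
$$\chi(0)=\chi(1)=0,\qquad \int_0^1\chi^2=1,\qquad \chi^2\le1+\epsilon.$$
Let $r_0(t)=\exp\big(\frac12\hat k\min\{\epsilon t,\pi\}\big)$, whose angular speed is at most $\epsilon$. Let $\Delta=\Omega^{-3/4}$, and let $T$ be the least multiple of $\Delta$ with $T\ge\pi/\epsilon^2$. All asymptotic estimates below are as $\Omega\to\infty$ and are uniform over the controllers.

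We define $r$ successively on the intervals $[j\Delta,(j+1)\Delta]$, maintaining $|\vartheta(j\Delta)|\le U_1\Delta$. This holds for $j=0$. Write $\vartheta(j\Delta)=-a\Delta n_3$, where $0\le a\le U_1$ and $(n_1,n_2,n_3)$ is a right-handed orthonormal basis. On the next interval, set
$$\xi(t)=\sqrt{2a/\Omega}\;\chi(t/\Delta-j)\,(n_1\cos\Omega t+n_2\sin\Omega t),\qquad r=\exp(\xi/2)\,r_0.$$
The pieces join continuously. By causality, they determine $u$, and hence $v=2\dot rr^*-u$, up to time $(j+1)\Delta$.

Expanding the exponential shows that the angular velocity of $\exp(\xi/2)$ is $\dot\xi+\frac12\xi\times\dot\xi+O(|\xi|^2|\dot\xi|)$. Here $\frac12\xi\times\dot\xi=a\chi^2n_3$, and the remainder is $O(\Omega^{-1/2})$. For large $\Omega$, therefore,
$$v=\dot\xi+a\chi^2n_3+\zeta,\qquad |\zeta|\le U+\epsilon+O(\Omega^{-1/2})\le U_1.$$
Over the interval, the first term integrates to zero and the second to $-\vartheta(j\Delta)$. Thus $|\vartheta((j+1)\Delta)|\le U_1\Delta$, which closes the induction. Finally, put $v=-\vartheta(T)/\Delta$ on $[T,T+\Delta]$ and $v=0$ afterwards.

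**(Gain estimate)** Let $M=2U_1(1+\epsilon)$. Both $v$ and $\vartheta$ are supported in $[0,T+\Delta]$, where
$$|v|\le\sqrt{M\Omega}+O(\Omega^{1/4}),\qquad |\vartheta|\le\sqrt{M/\Omega}+O(\Omega^{-3/4}).$$
Hence $\|v\|_\Omega^2\le(M+o(1))\Omega T$.

On $[\pi/\epsilon,T]$ we have $r=\hat k+o(1)$, so $\int_0^T|\mu|^2dt\ge(1-\epsilon-o(1))T$. It follows that $\Omega\gamma(\Omega)^2\ge(1-\epsilon)/M-o(1)$. Letting $\epsilon\to0$ proves the first assertion.

**(Weights)** Suppose $W$ is admissible and $\limsup\omega W(\omega)<C_0$. Then $W(\omega)\le C_0/|\omega|+C_1/\omega^2$ for some $C_1$. By Cauchy–Schwarz,
$$E_W(v)\le C_0\|v\|_2\|\vartheta\|_2+C_1\|\vartheta\|_2^2\le\Big(\frac{C_0}\Omega+\frac{C_1}{\Omega^2}\Big)\|v\|_\Omega^2.$$
The first assertion now forces $C_0\ge1/(2U)$. ∎

### 5.2. Translation Error

The translation bound in (3) holds whatever the rotational disturbance is. No bound with this property can roll off, because a spinning error frame turns an oscillating disturbance into a constant one.

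**Proposition 1.** *Consider (1), (2). Let $W$ be a weight and $F:L_2\to[0,\infty)$ any functional such that $\|p\|_2^2\le E_W(v')+F(v)$ for all $v,v'\in L_2$. Then $W(\omega)\ge\kappa_T^{-2}$ for all $\omega$.*

*Proof.* Fix $\omega\ne0$. On $[0,T]$, take $r=\exp(\omega t\hat k/2)$, $v=\omega\hat k+\kappa\mu$ and $v'=ae_\omega$. Let both disturbances vanish afterwards. Since $w=\omega\hat k$, equation (1) gives
$$p=a\kappa_T^{-1}(1-e^{-\kappa_Tt})\,e_\omega\quad\text{on }[0,T].$$
Divide the assumed inequality by $a^2$ and let $a\to\infty$, which removes $F(v)$. Then divide by $T$ and use (5). The case $\omega=0$ follows by continuity. ∎

### 5.3. The Anti-Unwinding Switch

Remark 1 of Figueredo et al. (2021) prevents unwinding by changing the target to $-1$ when $\eta<0$. Applied at every instant, this gives
$$u=-\kappa\operatorname{sgn}(\eta)\,\mu,\qquad \operatorname{sgn}0\triangleq1.\tag{16}$$
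Such switches are known to be sensitive to measurement noise (Mayhew et al., 2011; Kussaba et al., 2017). The same mechanism removes the roll-off even with exact measurements. Solutions of (1), (16) need not be unique, and Definition 2 counts all of them.

**Proposition 2.** *For the closed loop (1), (16), $\gamma(\Omega)=\kappa^{-1}$ for every $\Omega>0$.*

*Proof.* Since $\dot\eta=0$ almost everywhere on $\{\eta=0\}$, we have almost everywhere
$$\tfrac d{dt}\,2(1-|\eta|)=\operatorname{sgn}(\eta)\langle\mu,v\rangle-\kappa|\mu|^2.$$
Integration and Cauchy–Schwarz give $\gamma(\Omega)\le\kappa^{-1}$.

Conversely, take $\bar r=\sin\phi+\hat k\cos\phi$ with $\phi=\epsilon\sin\Omega t$ and $0<\epsilon<1$. The corresponding disturbance is $\bar v=(\kappa\operatorname{sgn}(\phi)\cos\phi-2\dot\phi)\hat k$, which has zero mean. Lemma 1 gives $\gamma(\Omega)\ge\cos\epsilon/(\kappa+2\epsilon\Omega)$. Let $\epsilon\to0$. ∎

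### 5.4. Practical Considerations

Table 1 evaluates the formulas at $\kappa=2$, the gain used in the set-point simulation of Figueredo et al. (2021). At 100 rad/s, the original bound is ten times the true worst-case gain, while the linearization is ten times too small.

**Table 1.** Orientation attenuation for the law (2) with $\kappa=2$.

| $\Omega$ (rad/s) | 1 | 10 | 100 |
|---|---|---|---|
| Original bound (3) | 0.500 | 0.500 | 0.500 |
| Least weight, $\sqrt{W_\star(\Omega)}$ | 0.433 | 0.208 | 0.070 |
| Exact gain, $\gamma(\Omega)$ | 0.393 | 0.154 | 0.050 |
| Linearization | 0.354 | 0.050 | 0.005 |

The gap with the linearization is a large-signal effect. The extremal disturbance in Theorem 2 has amplitude $1/\gamma(\Omega)$ and holds the error at a half-turn. The upper bounds apply at every amplitude, but the lower bounds do not exclude faster roll-off for small disturbances.

## 6. Further Discussions and Conclusions

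For the ideal kinematic loop, the analysis leads to three conclusions: *a*) the orientation guarantee of the continuous dual quaternion controller improves at every nonzero frequency without retuning, and (8) is the best improvement that keeps its zero-frequency level; *b*) at a fixed angular speed limit, no causal redesign improves the high-frequency asymptote of its gain; *c*) neither the translation bound nor the memoryless switched law shares this roll-off.

The quantities $W_\star$ and $\gamma^2$, whose linear counterparts coincide, differ by a factor tending to two at high frequencies. The factor comes from a constant bias and a coning drift acting in the same direction, as in (7).

We have not characterized the admissible weights with $W(0)>\kappa^{-2}$, and optimality among all controllers is proved only as $\Omega\to\infty$. Hysteretic anti-unwinding laws are subject to Theorem 3, but we have not determined their gains.

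## Appendix A. Proof of Lemma 2

**(Notation)** Put $\tau=2\log y$ and $b=yc/2$. Split into real and pure parts as
$$G=(1-s)+h,\qquad Y=z+m,\qquad YG=R+\Psi,$$
and define
$$A=|Y|^2,\qquad B=|G|^2,\qquad D=|G-1|^2=s^2+|h|^2,\qquad \delta=z-R=sz+\langle m,h\rangle.$$
We have $Y(G-1)=-\delta+(\Psi-m)$ and $\Psi-m=(zh-sm)+m\times h$. The two summands in the last expression are orthogonal, so
$$|\Psi-m|^2=|zh-sm|^2+|m\times h|^2=AD-\delta^2.\tag{A.1}$$

**(Derivatives)** The equations (9) become
$$G_\tau=h-2s-\tfrac12Gb,\qquad Y_\tau=-z+\tfrac12bY.$$
They give $z_\tau=-z-\frac12\langle m,b\rangle$ and $R_\tau=-z-\delta$, as well as
$$\begin{aligned}s_\tau&=2s-\tfrac12\langle h,b\rangle,& \delta_\tau&=\delta-\tfrac12\langle m,b\rangle,\\ A_\tau&=-2z^2,& B_\tau&=2s^2-2(1-B),\\ D_\tau&=4s^2+2|h|^2-\langle h,b\rangle,\qquad& \Psi_\tau&=d+b\times\Psi,\end{aligned}\tag{A.2}$$
where
$$d\triangleq m\times h-2sm=\Psi-zh-(1+s)m.$$

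Since $A=1$ at $y=1$ and $A_\tau\le0$, we have $A\le1$. The function $e^{-2\tau}(1-B)$ is nonincreasing and vanishes at $y=L$, so $B\le1$. This proves the two norm bounds.

**(Auxiliary function)** Let
$$\Phi\triangleq2D-2\delta^2+2As^2+\tfrac12(1-B).$$
We claim that
$$|\Psi_\tau|^2-|b|^2\le\Phi_\tau-\tfrac32\Phi.\tag{A.3}$$
From (A.2),
$$\Phi_\tau-\tfrac32\Phi=Z+4s^2(1-z^2)+2\langle b,\ \delta m-(1+As)h\rangle,\tag{A.4}$$
where $Z\triangleq|h|^2-\delta^2+5As^2+\frac14(1-B)$. Also,
$$|\Psi_\tau|^2-|b|^2=|d|^2+2\langle b,\Psi\times d\rangle-\langle b,\Psi\rangle^2-(1-|\Psi|^2)|b|^2.\tag{A.5}$$

The imaginary parts of $BY=(R+\Psi)G^*$ and $AG=Y^*(R+\Psi)$ give
$$\Psi\times h=(1-s)\Psi-Rh-Bm,\qquad \Psi\times m=Ah-z\Psi+Rm.$$
Substituting these in $\Psi\times d=-z\,\Psi\times h-(1+s)\,\Psi\times m$, we obtain
$$\begin{aligned}\Gamma&\triangleq\Psi\times d-\delta m+(1+As)h\\&=2sz\,\Psi+R(zh-sm)+(1-A)h-(1-B)zm.\end{aligned}$$
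By (A.4) and (A.5), the left side of (A.3) minus its right side equals
$$|d|^2+Q-Z-4s^2(1-z^2),\qquad Q\triangleq2\langle b,\Gamma\rangle-\langle b,\Psi\rangle^2-(1-|\Psi|^2)|b|^2.\tag{A.6}$$

**(Completion of squares)** Since $R^2+|\Psi|^2=AB$,
$$1-|\Psi|^2=R^2+(1-A)+A(1-B).$$
Thus $Q$ is the sum of the left sides of the four inequalities
$$\begin{aligned}4sz\langle b,\Psi\rangle-\langle b,\Psi\rangle^2&\le4s^2z^2,\\ 2R\langle b,zh-sm\rangle-R^2|b|^2&\le|zh-sm|^2,\\ (1-A)\big(2\langle b,h\rangle-|b|^2\big)&\le(1-A)|h|^2,\\ (1-B)\big(-2z\langle b,m\rangle-A|b|^2\big)&\le\tfrac14(1-B).\end{aligned}$$
The last one uses $2|z||m|\le A\le1$ and $|b|-|b|^2\le\frac14$.

Adding $|d|^2=|m\times h|^2+4s^2|m|^2$ and using (A.1), we get
$$|d|^2+Q\le4As^2+AD-\delta^2+(1-A)|h|^2+\tfrac14(1-B)=Z.$$
As $z^2\le1$, the difference in (A.6) is nonpositive. This proves (A.3).

**(Integration)** Multiply (A.3) by $2e^{-3\tau/2}$ and integrate over $[0,2\log L]$. At $y=L$ we have $G=1$, and hence $\Phi=0$. Returning to the variable $y$,
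$$\int_1^L\big(|\Psi_y|^2-|c|^2\big)\frac{dy}{y^2}\le-2\Phi\big|_{y=1}.$$
At $y=1$ we have $A=1$ and $m=\mu$, so (A.1) gives $\Phi\ge2|\Psi-\mu|^2+2s^2$. Inequality (10) follows. ∎

## References

Aslam, F., Haydar, M.F., 2021. $H_\infty$ inverse optimal attitude tracking on the special orthogonal group SO(3). arXiv:2107.07960.

Berkane, S., Tayebi, A., 2016. On the design of attitude observers on the special orthogonal group SO(3). arXiv:1606.06208.

Bortz, J.E., 1971. A new mathematical formulation for strapdown inertial navigation. IEEE Trans. Aerosp. Electron. Syst. 7.

Caffarelli, L., Silvestre, L., 2007. An extension problem related to the fractional Laplacian. Comm. Partial Differential Equations 32.

Dalsmo, M., Egeland, O., 1997. State feedback $H_\infty$-suboptimal control of a rigid spacecraft. IEEE Trans. Autom. Control 42.

Figueredo, L.F.C., Adorno, B.V., Ishihara, J.Y., 2021. Robust $H_\infty$ kinematic control of manipulator robots using dual quaternion algebra. Automatica 132. arXiv:1811.05436.

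Goodman, L.E., Robinson, A.R., 1958. Effect of finite rotations on gyroscopic sensing devices. J. Appl. Mech. 25.

Iwasaki, T., Hara, S., Fradkov, A.L., 2005. Time domain interpretations of frequency domain inequalities on (semi)finite ranges. Systems Control Lett. 54.

Kang, W., 1995. Nonlinear $H_\infty$ control and its application to rigid spacecraft. IEEE Trans. Autom. Control 40.

Krebbekx, J.P.J., Tóth, R., Das, A., 2025. Nonlinear bandwidth and Bode diagrams based on scaled relative graphs. arXiv:2504.01585.

Krebbekx, J.P.J., Tóth, R., Das, A., 2026. Nonlinear Bode diagrams for MIMO systems via IQCs and the generalized KYP lemma. arXiv:2611.39593.

Kurzweil, J., Jarník, J., 1987. Limit processes in ordinary differential equations. Z. Angew. Math. Phys. 38.

Kussaba, H.T.M., Figueredo, L.F.C., Ishihara, J.Y., Adorno, B.V., 2017. Hybrid kinematic control for rigid body pose stabilization using dual quaternions. J. Franklin Inst. 354. arXiv:1701.08031.

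Kwaśnicki, M., Mucha, J., 2018. Extension technique for complete Bernstein functions of the Laplace operator. J. Evol. Equ. 18.

Mayhew, C.G., Sanfelice, R.G., Teel, A.R., 2011. Quaternion-based hybrid control for robust global attitude tracking. IEEE Trans. Autom. Control 56.

Moreschini, A., Scandella, M., 2026. Frequency response of nonlinear systems: notions, analysis, and graphical representation. arXiv:2604.13842.

Pavlov, A., van de Wouw, N., Nijmeijer, H., 2007. Frequency response functions for nonlinear convergent systems. IEEE Trans. Autom. Control 52.

Sussmann, H.J., Liu, W., 1991. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. Proc. 30th IEEE Conference on Decision and Control.
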